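\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,fullpage,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Subspace Error Correction on a Budget:\\ \Large The Query Complexity of the Alpha-bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\alpha$-bit code lets its receiver correct any subspace of dimension $d^\alpha$ in a $d$-dimensional space, once he knows which subspace to correct. We ask how often he has to consult that knowledge, and find that the answer is a second definition of $\alpha$. For every channel and large $k$, the ability to correct a random $k$-dimensional subspace is equivalent to the ability to correct a random two-dimensional subspace using about $\sqrt{d/k}$ black-box queries to it. The errors in the equivalence are independent of dimension. Membership queries suffice, and access to a unitary generating the subspace, with its inverse, conjugate and transpose, does no better. Given shared randomness, the $\alpha$-bit capacity of any channel under a budget of $d^{\gamma+o(1)}$ queries is therefore its unrestricted $\beta$-bit capacity, where $\beta=\max(\alpha,1-2\gamma)$. With polynomially many queries it is the ordinary quantum capacity. If quantum-secure lossy functions exist, the quantum capacity also bounds every polynomial-size code whose decoder is handed a circuit recognising the subspace. We prove a similar equivalence with $d/k$ copies of the two basis vectors in place of queries. Finally, without shared randomness, $d^{(1-\alpha)/2}$ queries suffice, up to logarithmic factors, to decode every allowed subspace of every $\alpha$-dit with high entanglement fidelity.
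\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel can carry more than its quantum capacity if the receiver is asked to do less. Hayden and Penington~\cite{HP} say that Alice has sent Bob an \emph{$\alpha$-dit} of a $d$-dimensional system if Bob can approximately recover the states of any subspace of dimension at most $d^\alpha+1$. Bob must know the subspace, but Alice need not. Counting $\log d$ \emph{$\alpha$-bits} per $\alpha$-dit, they obtain the asymptotic identity
\begin{equation}
(1+\alpha)\text{ qubits}=2\ \alpha\text{-bits}+(1-\alpha)\text{ ebits}.
\end{equation}
At $\alpha=0$, a case closely tied to quantum identification~\cite{HW}, one qubit carries two zero-bits.

All of this gain is paid for by Bob's knowledge of the subspace. The definition treats that knowledge as free, since each subspace may have its own unrelated decoder, and so do later studies of $\alpha$-bits~\cite{AHJ,YWH}. In this article we charge for it. Bob receives a black box that recognises the subspace, and we count how many times he uses it.

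An example shows what to expect. Alice scrambles $n$ qubits with a random unitary known to Bob and discards a subsystem $E$ of $(1-\alpha)n/2$ qubits. Bob can then correct a subspace of dimension well below $2^{\alpha n}$ as follows. He replaces the missing qubits by halves of Bell pairs, undoes the scrambling, and asks the box whether the result lies in the subspace. If it does, he has recovered Alice's state. This happens with probability about $d_E^{-2}$, so amplitude amplification~\cite{BHMT} completes the job in about
\begin{equation}\label{eq:cost}
d_E=d^{(1-\alpha)/2}
\end{equation}
queries. It is tempting to blame this exponential cost on the code. A more structured encoding, or a more favourable channel, might have a much cheaper decoder.

We show that (\ref{eq:cost}) belongs to the resource itself. Given shared randomness, every $\alpha$-dit can be decoded at this cost. Conversely, if a code lets Bob decode \emph{two}-dimensional subspaces with $T$ queries, then it lets him decode typical subspaces of any dimension well below $d/T^2$. For $0\le\gamma\le 1/2$, asymptotically and with shared randomness,
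\begin{equation}\label{eq:identity}
1\text{ zero-bit decodable with $d^{\gamma}$ queries}=1\ (1-2\gamma)\text{-bit}.
\end{equation}
In particular, a zero-bit that is cheap to decode was a qubit all along. This bears on the problem, raised in~\cite{HP}, of finding efficient $\alpha$-bit codes. None can exceed the quantum capacity if its decoder treats the subspace as a black box. Under a standard cryptographic assumption, the same holds when the decoder can read a circuit that recognises the subspace.

Decoding by postselection followed by amplification goes back to Yoshida and Kitaev~\cite{YK}, and underlies the python's lunch conjecture~\cite{BGPS}. Decoders of this kind for general channels were given by Gily\'en \emph{et al.}~\cite{GLMQW} and by Utsumi and Nakata~\cite{UN}, with costs that depend on dimensions and spectral data of the channel. The results closest to ours are two recent lower bounds. Waddell and Xu~\cite{WX} determine the query complexity of python's lunch decoding for a Haar-random unitary. Cochran and Mantri~\cite{CM} show that recovering a qubit after Haar-random scrambling takes order $d_E$ queries, provided at most one sixteenth of the qubits are discarded. Both concern a particular architecture, whereas a capacity theorem has to cover every code for every channel. Our bounds do so. When specialised to discarding qubits, they hold up to the fraction one half, beyond which recovery is impossible.

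The proof passes through a single operator that does not depend on the subspace and decodes after postselection. It resembles the non-isometric codes proposed for black hole interiors~\cite{AEHPV}. Averaging the decoders of $k$-dimensional subspaces gives such an operator with norm $\sqrt{d/k}$. Differentiating a $T$-query decoder with respect to its oracle gives one with norm $2T$. Either operator can be turned back into both kinds of decoder.

Section~\ref{sec:duality} proves this duality, and Section~\ref{sec:cap} derives the capacity theorem that makes (\ref{eq:identity}) precise. Section~\ref{sec:resources} replaces the black box by copies of states and by explicit circuits. Section~\ref{sec:worst} removes shared randomness from the upper bound. Examples are worked out in Section~\ref{sec:examples}, and Sections~\ref{sec:summary} and~\ref{sec:discussion} contain a summary and open questions.

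\section{Queries and universal subspace error correction}\label{sec:duality}

Let $\cM$ be a channel from a system $S$ of dimension $d\ge3$ to a system $B$, with Stinespring isometry $V:S\to B\otimes E$ and complementary channel $\cM^c$. In applications, $\cM$ comprises both the encoder and the noise. All spaces are finite dimensional, and identity tensor factors are often suppressed.

For a subspace $K\subseteq S$ we write $P$ for its projector and $\Phi_K$ for a unit vector maximally entangled between $K$ and a reference. For a linear map $X$ on $S$, put
\[
\|X\|_K=\|X\Phi_K\|=\|XP\|_2/\sqrt{\dim K}.
\]
If $X$ maps $S$ to $S\otimes H$, then $\Tr_S X=\sum_x\bra{x}X\ket{x}$ is a vector in $H$. The map $\psi\mapsto\psi\otimes\Omega$ is denoted $\one\otimes\Omega$. For a random number $Z$, let $\rms Z=(\E Z^2)^{1/2}$.

\subsection{The duality}

\begin{defn}[Decoding errors]
Fix a basis $e_1,\dots,e_d$ of $S$. Let $U$ be Haar random and $K=U\operatorname{span}(e_1,\dots,e_s)$. The \emph{average error} of a decoder is $(1-\E F)^{1/2}$, where $F$ is the entanglement fidelity with which it restores $\Phi_K$ after the action of $\cM$. We consider its infimum over three classes of decoders.
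\begin{itemize}
\item For $\eps(s)$, the decoder depends arbitrarily on $K$.
\item For $\eps(s,T)$, it is a fixed circuit making at most $T$ \emph{membership queries}, each a controlled application of $\one-2P$.
\item For $\eps^*(s,T)$, it is a fixed circuit making at most $T$ \emph{unitary queries}, each a controlled application of one of $U,U^\dagger,\overline U,U^{\mathsf T}$. On input $U\chi$ it is asked to output the logical state $\chi$.
\end{itemize}
Between queries, a circuit may perform any operations independent of $U$.
\end{defn}

Unitary queries let Bob prepare the states of $K$ as well as recognise them. A membership query costs two unitary queries, so $\eps^*(s,2T+1)\le\eps(s,T)$. Our upper bound uses the weaker kind of access, and our lower bound allows the stronger.

\begin{thrm}[Subspace--Query Duality]\label{thm:duality}
For every channel $\cM$, all $1\le s,k\le d$ and all $T\ge1$, the following hold.
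\begin{enumerate}
\item[(a)] If $k\ge2$ and $T\ge\frac{\pi}{4}\sqrt{d/k}$, then
\[
\eps(s,T)\le 27\,\eps(k)+2\sqrt{s/k}.
\]
\item[(b)] If $s\ge2$, then
\[
\eps(k)\le\eps(k,2T)\le 9\,\eps^*(s,T)+13\,T\sqrt{k/d}.
\]
\end{enumerate}
The decoder constructed in (a) does not depend on $s$, and the one in (b) does not depend on $k$.
\end{thrm}

The cost in (a) is that of a Grover search with $k$ marked items among $d$. It is set by the size of the subspaces that Bob \emph{could} decode, even when the one he wants is far smaller. Both parts will follow from properties of the next object.

\begin{defn}[Linear decoder]\label{def:linear}
A \emph{$(\lambda,\eta)$-linear decoder} for $\cM$ consists of an operator $L:B\to S\otimes B'$ and a unit vector $\Omega\in B'\otimes E$ such that $\|L\|\le\lambda$ and
\begin{equation}\label{eq:linear}
\big\|L^\dagger(\one\otimes\Omega)-V\big\|_S\le\eta,
\qquad
\big\|\tfrac1d\Tr_S(LV)-\Omega\big\|\le\eta.
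\end{equation}
\end{defn}

An ordinary decoder for all of $S$ gives an example with $\lambda=1$. In general, $LV$ may contain a large traceless part in addition to the desired term $\one\otimes\Omega$. Projecting onto a small random subspace removes it.

\begin{lemma}[Amplification]\label{lem:amp}
Suppose $\cM$ has a $(\lambda,\eta)$-linear decoder, and let $T\ge\max(1,\pi\lambda/4)$. Then one circuit with $T$ membership queries has average error at most $\pi\eta+\frac\pi2\lambda\sqrt{s/d}$ in every dimension $s$.
\end{lemma}

\begin{proof}
Let $\theta=\pi/(4T+2)$. Since $\lambda\sin\theta\le1$, we can complete $(\sin\theta)L$ to an isometry $G:B\to(S\otimes B')\oplus B$. Let $\Pi=GG^\dagger$, and extend $P$ by zero to the second summand. Bob applies $G$, then applies $(2\Pi-\one)(\one-2P)$ a total of $T$ times, and outputs the factor $S$ of the first summand.

Put $a=GV\Phi_K$ and $b=\Phi_K\otimes\Omega$. Then $\Pi a=a$, $Pb=b$ and
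\[
Pa=\sin\theta\,(b+r_1),\qquad \Pi b=\sin\theta\,(a+r_2),
\]
where $r_1=(PLV-\one\otimes\Omega)\Phi_K$ and $r_2=G(L^\dagger(\one\otimes\Omega)-V)\Phi_K$.

Because $\E P=(s/d)\one$, we have $\rms\|r_2\|\le\eta$. To bound $r_1$, write $LV=\one\otimes\tilde\Omega+X$ with $\Tr_SX=0$. Then $\|\tilde\Omega-\Omega\|\le\eta$. The two terms are Hilbert--Schmidt orthogonal, so $\|X\|_S\le\lambda$. Expanding $\E[P\otimes P]$ in the identity and the swap gives, for traceless $X$,
\[
\E\|PXP\|_2^2=\frac{s(sd-1)}{d(d^2-1)}\|X\|_2^2\le\frac{s^2}{d^2}\|X\|_2^2 .
\]
Hence $\rms\|r_1\|\le\eta+\lambda\sqrt{s/d}$.

Now compare the circuit with the path $u_j=x_ja+y_jb$, where
\[
x_j=\frac{\cos(2j+1)\theta}{\cos\theta},\qquad y_j=\frac{\sin 2j\theta}{\cos\theta},\qquad 0\le j\le T.
\]
These coefficients lie in $[0,1]$, and $u_0=a$, $u_T=b$. They obey $y_{j+1}=y_j+2x_j\sin\theta$ and $x_{j+1}=x_j-2y_{j+1}\sin\theta$, so
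\begin{align*}
(\one-2P)u_j&=x_ja-y_{j+1}b-2x_j\sin\theta\,r_1,\\
(2\Pi-\one)(x_ja-y_{j+1}b)&=u_{j+1}-2y_{j+1}\sin\theta\,r_2 .
\end{align*}
The reflections are unitary, so the final state is within $2T\sin\theta\,(\|r_1\|+\|r_2\|)\le\frac\pi2(\|r_1\|+\|r_2\|)$ of $b$. The square of this distance bounds $1-F$.
\end{proof}

Both constructions of linear decoders use two elementary facts. First, if a decoder with isometric dilation $A$ has entanglement fidelity $F$ on $K$, then for some unit vector $\Omega_K$,
\begin{equation}\label{eq:dilate}
\|AV-\one\otimes\Omega_K\|_K^2=2-2\sqrt F\le2(1-F).
\end{equation}
Second, let $K$ be a uniformly random $k$-dimensional subspace of a $D$-dimensional space $S'$, and let $X$ be a random operator, which may be correlated with $K$. Then
\begin{equation}\label{eq:average}
\Big\|\frac Dk\,\E[XP]\Big\|_{S'}\le\rms\|X\|_K .
\end{equation}
Indeed, the inner product of $\frac Dk\E[XP]$ with any fixed $\Theta$ is at most $\frac Dk\rms\|\Theta P\|_2\,\rms\|XP\|_2$ in modulus, and this equals $\sqrt D\,\|\Theta\|_2\rms\|X\|_K$.

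\begin{lemma}[Averaging decoders]\label{lem:avg}
For $k\ge2$, the channel $\cM$ has a $(\sqrt{d/k},\,6\sqrt2\,\eps(k))$-linear decoder.
\end{lemma}

\begin{proof}
Choose optimal decoders for the $k$-dimensional subspaces, measurably in $K$, with dilations $A_K:B\to S\otimes B'$ and $\dim B'=d\,d_B$. Put $\eta=\sqrt2\,\eps(k)$. By (\ref{eq:dilate}), $\rms\|A_KV-\one\otimes\Omega_K\|_K\le\eta$.

We first make $\Omega_K$ independent of $K$. Let $\sigma_K$ be its marginal on $E$, and measure distances between states on $E$ in the Bures metric, the least distance between purifications. For $\psi$ uniform in $K$, the distance from $\cM^c(\psi)$ to $\sigma_K$ has rms at most $\eta$. The states $\cM^c(\psi)$ and $\cM^c(\psi')$ are therefore within $2\eta$ in rms for a uniformly random orthonormal pair in $S$. For independent $\psi,\psi'$ they are within $4\eta$, as one sees by passing through a random vector orthogonal to both. So there is a fixed $\psi_0$ such that $\sigma_K$ is within $5\eta$ of $\cM^c(\psi_0)$ in rms.

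Let $\Omega\in B'\otimes E$ purify $\cM^c(\psi_0)$. By Uhlmann's theorem, we can compose each $A_K$ with a unitary on $B'$ so that
\begin{equation}\label{eq:common}
\rms\|A_KV-\one\otimes\Omega\|_K\le6\eta .
\end{equation}
Applying $A_K^\dagger$ shows that $\rms\|V-A_K^\dagger(\one\otimes\Omega)\|_K\le6\eta$ as well.

Define $L=\frac dk\E[PA_K]$. For unit vectors $v,w$ we have $|\bra vL\ket w|\le\frac dk\E\|Pv\|\le\sqrt{d/k}$. Moreover,
\[
L^\dagger(\one\otimes\Omega)-V=\frac dk\,\E\big[(A_K^\dagger(\one\otimes\Omega)-V)P\big],
\qquad
\frac1d\Tr_S(LV)=\E\bra{\Phi_K}A_KV\ket{\Phi_K}.
\]
The conditions (\ref{eq:linear}) now follow from (\ref{eq:average}) and (\ref{eq:common}).
\end{proof}

The second construction uses integration by parts on the unitary group, familiar from the Schwinger--Dyson equations for random unitaries (see, \emph{e.g.},~\cite{Hastings}). For anti-Hermitian $X$, let $\partial_Xg(U)=\frac{d}{dt}g(e^{tX}U)|_{t=0}$, and extend this complex-linearly to all $X$. Then
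\begin{equation}\label{eq:deriv}
\partial_XU=XU,\quad \partial_XU^\dagger=-U^\dagger X,\quad \partial_X\overline U=-X^{\mathsf T}\overline U,\quad \partial_XU^{\mathsf T}=U^{\mathsf T}X^{\mathsf T}.
\end{equation}
If the law of $U$ is invariant under left multiplication by the unitaries of a subspace $S'$, then $\E\,\partial_Xg=0$ for every fixed $X$ supported on $S'$. When $X$ depends on $U$, the symbol $\partial_X$ means that $X$ is substituted after differentiating.

Suppose $Y$ is a product of fixed contractions and $q$ unitary queries. By (\ref{eq:deriv}), $\partial_XY$ is a sum of $q$ terms. Each is either a \emph{direct term} $M_1XM_2$ or a \emph{transposed term} $M_1X^{\mathsf T}M_2$. Here $X$ acts on the query register, and $M_1,M_2$ are contractions that depend on $U$ but not on $X$.

\begin{lemma}[Differentiating a decoder]\label{lem:diff}
Suppose a decoder with $T$ unitary queries has average error $\eps$ in some dimension $s\ge2$. Then $\cM$ has a $\big(2T,\ 2\sqrt2\,\eps+(2T+1)/\sqrt d\big)$-linear decoder.
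\end{lemma}

\begin{proof}
Let $A_U$ be the isometry obtained by purifying the circuit. By (\ref{eq:dilate}), there are unit vectors $\Omega_U$ for which $\delta_i=\|A_UVUe_i-e_i\otimes\Omega_U\|$ has mean square at most $2\eps^2$, on average over $U$ and $i\le s$. Relabel so that the two best indices are $1$ and $2$. Then $\rms(\delta_1+\delta_2)\le2\sqrt2\,\eps$.

Let $\Sigma$ exchange $e_1$ and $e_2$ on the output, and put
\[
Y=A_U^\dagger\Sigma A_U,\qquad \psi=Ue_1,\qquad\phi=Ue_2 .
\]
The operator $Y$ is a contraction on $B$ containing $2T$ queries. Both $\|YV\phi-V\psi\|$ and $\|YV\psi-V\phi\|$ are at most $\delta_1+\delta_2$.

Fix a value of $\phi$ for which the conditional rms of $\delta_1+\delta_2$ is at most $2\sqrt2\,\eps$. All expectations below are conditioned on it. The law of $U$ is then invariant under the unitaries of $S'=\phi^\perp$, which has dimension $D=d-1$, and $\psi$ is uniform in $S'$. Take
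\[
B'=B,\qquad\Omega=V\phi,\qquad L_0=D\,\E\big[\ket\psi\otimes Y\big].
\]
On $S'$ we have $L_0^\dagger(\one\otimes\Omega)-V=D\,\E[(YV\phi-V\psi)\bra\psi]$, to which (\ref{eq:average}) applies with $k=1$. The remaining direction $\phi$ contributes at most $1/\sqrt d$ to the norm $\|\cdot\|_S$. Also $\frac1d\Tr_S(L_0V)=\frac Dd\E[YV\psi]$. Thus $L_0$ satisfies both conditions (\ref{eq:linear}) with error $2\sqrt2\,\eps+1/\sqrt d$.

It remains to control the norm. Let $x,y$ run over an orthonormal basis of $S'$. We have $\partial_{\ket x\bra y}\braket{x|\psi}=\braket{y|\psi}$. Summing $\E\,\partial_{\ket x\bra y}(\braket{x|\psi}Y)=0$ over $x$ therefore gives $D\,\E[\braket{y|\psi}Y]=-\E\,\partial_{\ket\psi\bra y}Y$. In other words,
\begin{equation}\label{eq:parts}
L_0=-\E\sum_y\ket y\otimes\partial_{\ket\psi\bra y}Y .
\end{equation}
A direct term contributes
\[
\sum_y\ket y\otimes M_1\ket\psi\bra yM_2
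\]
to the sum. This is a contraction, since it just moves the content of the query register to the output and leaves $\psi$ in its place. A transposed term contributes
\[
Z=\sum_y\ket y\otimes M_1\ket{\bar y}\bra{\bar\psi}M_2 .
\]
This may have large norm, but it hardly affects (\ref{eq:linear}). Because the vectors $\bar y$ are orthonormal,
\begin{equation}\label{eq:transposed}
\|Z^\dagger(\one\otimes\Omega)\|_S^2\le\frac1d\sum_y\|\bra{\bar y}M_1^\dagger\Omega\|^2\le\frac1d,
\qquad
\frac1d\Big\|\sum_yM_1\ket{\bar y}\bra{\bar\psi}M_2V\ket y\Big\|\le\frac1{\sqrt d}.
\end{equation}
Define $L$ by keeping only the direct terms in (\ref{eq:parts}). Then $\|L\|\le2T$, and each error in (\ref{eq:linear}) grows by at most $2T/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Lemmas~\ref{lem:avg} and~\ref{lem:amp} give (a), since $6\sqrt2\,\pi<27$. For (b), start from any decoder with $T$ unitary queries and error $\eps$. Lemmas~\ref{lem:diff} and~\ref{lem:amp} give a decoder with $2T$ membership queries whose error in dimension $k$ is at most
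\[
2\sqrt2\,\pi\eps+\pi(2T+1)/\sqrt d+\pi T\sqrt{k/d}\le9\eps+13T\sqrt{k/d}.\qedhere
\]
\end{proof}

\subsection{Below the budget}

Theorem~\ref{thm:duality}(b) constrains decoders that are nearly perfect. The same derivative also shows when Bob learns almost nothing. Let $f=1-\eps(d)^2$ be the best entanglement fidelity with which the whole of $S$ can be recovered.

\begin{thrm}\label{thm:nothing}
For every circuit on $B$ with $T$ unitary queries there is a state $\tau$ with the following property. For each unit vector $\chi\in S$, the output of the circuit when Alice sends $U\chi$, averaged over $U$, is within trace distance $2T\max(\sqrt f,1/\sqrt d)$ of $\tau$.
\end{thrm}

\begin{proof}
Let $\tau$ be the average output when Alice sends $\one/d$. Fix a test $0\le\Pi\le\one$ on the output, and put $Y=A_U^\dagger\Pi A_U$ and $\psi=U\chi$. Apply $\E\,\partial_{\ket x\bra y}g=0$ to $g=\braket{x|\psi}\bra\psi V^\dagger YV\ket y$ and sum over $x,y$ in a basis of $S$. This gives
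\[
\E\bra\psi V^\dagger YV\ket\psi-\frac1d\,\E\Tr V^\dagger YV=-\frac1d\,\E\sum_y\bra\psi V^\dagger\big(\partial_{\ket\psi\bra y}Y\big)V\ket y .
\]
The left side is the difference between the two acceptance probabilities. On the right, a direct term is bounded by $\frac1d\|\Tr_S(M_2V)\|$. This is at most $\sqrt f$, because the contraction $M_2$ can be completed to a decoder whose output is the query register. A transposed term is at most $1/\sqrt d$, as in (\ref{eq:transposed}). There are $2T$ terms.
\end{proof}

\section{Alpha-bits and capacities on a budget}\label{sec:cap}

A code for $n$ uses of a channel $\cN$ encodes a system of dimension $d=d_n$ and has rate $\lim\frac1n\log d_n$. As in the single $\alpha$-dit codes of~\cite{HP}, we allow any finite amount of shared randomness, independent of the subspace. In the entanglement-assisted case we also allow shared entanglement. Either way, the map from $S$ to everything Bob holds is a channel $\cM$ of the kind studied above.

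\begin{defn}[Capacity with a query budget]
For $0\le\alpha\le1$, an \emph{$\alpha$-code} is a sequence of codes for which every subspace of dimension at most $d^\alpha+1$ can be decoded, with diamond norm error tending uniformly to zero. For $\gamma\ge0$, it is an \emph{$(\alpha,\gamma)$-code} if this is done by a single circuit with at most $d^{\gamma+o(1)}$ membership queries. The suprema of the rates of such codes are $\cQ_\alpha(\cN)$ and $\cQ_{\alpha,\gamma}(\cN)$.
\end{defn}

\begin{thrm}[$\alpha$-bit capacity with a query budget]\label{thm:cap}
For every channel $\cN$, with or without entanglement assistance,
\begin{equation}
\cQ_{\alpha,\gamma}(\cN)=\cQ_\beta(\cN),\qquad\beta=\max(\alpha,1-2\gamma).
\end{equation}
Allowing unitary queries does not increase the left side. In particular, $\cQ_{\alpha,0}(\cN)$ is the quantum capacity (respectively, the entanglement-assisted quantum capacity) for every $\alpha$.
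\end{thrm}

The right side was evaluated in~\cite{HP}. With entanglement assistance it is $C_E(\cN)/(1+\beta)$, where $C_E$ is the entanglement-assisted classical capacity. Without assistance and for $\beta>0$, it is
\[
\sup_m\frac1m\sup_\psi\min\left(\frac{I(A;B)}{1+\beta},\frac{I(A\rangle B)}{\beta}\right),
\]
evaluated on $(\Id\otimes\cN^{\otimes m})(\psi)$ for pure $\psi$. (The converse in~\cite{HP} uses only an average over subspaces, so it still applies after the shared randomness is fixed.) Our proof does not use these formulas.

We do use the subspace decoupling duality of~\cite{HP}. Let $\|\cdot\|_\diamond^{(k)}$ be the diamond norm with a reference of dimension $k\ge2$. If all subspaces of dimension at most $k$ are decodable with diamond norm error $\delta$, then
\begin{equation}\label{eq:forget}
\|\cM^c-\mathcal R\|_\diamond^{(k)}\le8\sqrt\delta
\end{equation}
for a constant channel $\mathcal R$ whose output is an output of $\cM^c$. Conversely, a bound $\delta'$ on the left side makes all such subspaces decodable with error $2\sqrt{2\delta'}$.

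We also need to pass from random subspaces to arbitrary ones.

\begin{lemma}[Twirling]\label{lem:twirl}
Suppose a circuit with membership queries has average error at most $\eps$ in every dimension up to $k$. With finite shared randomness and the same number of queries, every subspace of dimension at most $k$ can be decoded with diamond norm error at most $2\eps+\delta$, for any $\delta>0$.
\end{lemma}

\begin{proof}
Alice first applies a shared Haar-random unitary $W$. Bob runs the circuit for $WK$, conjugating his oracle by $W$, and then applies $W^\dagger$. The resulting channel from $K$ to $S$ has entanglement fidelity at least $1-\eps^2$ and commutes with the unitaries of $K$. The inclusion of $K$ in $S$ commutes with them too, so the same teleportation procedure reproduces both channels from their Choi states. Their diamond norm distance is thus at most the trace norm distance of those states, which is at most $2\eps$. By continuity, $W$ can be rounded to a fine finite net at an extra cost of $\delta$.
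\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
\emph{Achievability.} Take a $\beta$-code of positive rate with errors $\delta_n\to0$. If $\beta=1$, Bob decodes all of $S$ without any query. Otherwise put $k=\lfloor d^\beta\rfloor+1$, and choose integers $c_n\to\infty$ so slowly that $c_n\sqrt{\delta_n}\to0$ and $c_nk\le d$. We have $\|\Gamma\|_\diamond^{(ck)}\le c\|\Gamma\|_\diamond^{(k)}$ for any superoperator $\Gamma$~\cite{HW}, so the decoupling duality gives $\eps(c_nk)\to0$.

Now apply Theorem~\ref{thm:duality}(a) with $c_nk$ in place of $k$. It gives one circuit with at most $d^{(1-\beta)/2}+1\le d^\gamma+1$ queries, whose average error tends to zero uniformly in all dimensions up to $k$. Since $\alpha\le\beta$, Lemma~\ref{lem:twirl} turns this into an $(\alpha,\gamma)$-code of the same rate.

\emph{Optimality.} An $(\alpha,\gamma)$-code is an $\alpha$-code, which settles the case $\beta=\alpha$. Suppose $\beta=1-2\gamma>\alpha$, and take an $(\alpha,\gamma)$-code of rate $R>0$. With either kind of query, it satisfies $\eps^*(2,T)\to0$ for some $T\le d^{\gamma+o(1)}$. Fix $0<\beta'<\beta$. For $k\le d^{\beta'}+1$,
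\[
T\sqrt{k/d}\le d^{(\beta'-\beta)/2+o(1)}\to0 .
\]
Theorem~\ref{thm:duality}(b) and Lemma~\ref{lem:twirl} therefore give a $\beta'$-code of rate $R$. Restricting its input to a subspace of dimension $\lfloor d^{\beta'/\beta}\rfloor$ gives a $\beta$-code of rate $R\beta'/\beta$. Letting $\beta'\to\beta$ shows that $R\le\cQ_\beta(\cN)$.
\end{proof}

\section{Descriptions of subspaces as resources}\label{sec:resources}

A black box is only one way to tell Bob which subspace he wants. We now consider a weaker description and a stronger one.

\subsection{Copies of states}

Suppose Bob makes no queries, but is given $t$ copies of each of $\psi=Ue_1$ and $\phi=Ue_2$. He must restore the states of their span, with output in $S$. Let $\eps_{\rm copy}(t)$ be the infimum of his average error.

\begin{thrm}[Subspace--Copy Duality]\label{thm:copies}
For every channel, $2\le k\le d$ and $t\ge1$,
\[
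\eps(k)\le9\,\eps_{\rm copy}(t)+8\sqrt{tk/d}.
\]
Conversely, for $0<\delta<1$ there is $t=O(d/(k\delta^2))$ with $\eps_{\rm copy}(t)\le27\,\eps(k)+2\sqrt{2/k}+\delta$.
\end{thrm}

\begin{proof}
For the second claim, write the reflection about the span as the product of the reflections about $\psi$ and $\phi$. Density matrix exponentiation implements a controlled reflection about a pure state to diamond norm error $\delta'$ from $O(1/\delta')$ copies~\cite{LMR,KLLOY}. Use it in Theorem~\ref{thm:duality}(a) with $T=\lceil\frac\pi4\sqrt{d/k}\rceil$ and $\delta'=\delta^2/2T$.

For the first claim, repeat the proof of Lemma~\ref{lem:diff} with
\[
A_U=A(\,\cdot\otimes\psi^{\otimes t}\otimes\phi^{\otimes t}),\qquad Y=A_U^\dagger U\Sigma U^\dagger A_U,
\]
where $A$ is the purified decoder. As before, $L_0$ satisfies (\ref{eq:linear}) with error $2\sqrt2\,\eps+1/\sqrt d$ and is given by (\ref{eq:parts}). The factors $U$ and $U^\dagger$ produce two direct terms, and the copies of $\phi$ have zero derivative.

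Under $\partial_{\ket\psi\bra y}$, a ket $\ket\psi$ becomes $\braket{y|\psi}\ket\psi$ and a bra $\bra\psi$ becomes $-\bra y$. The kets contribute $t\ket\psi\otimes Y$ to the sum over $y$. This is cancelled by the components of the bras $\bra y$ along $\bra\psi$. What remains is a contraction followed by $-\sum_{i=1}^tR_i$, where $R_i$ projects copy $i$ onto $S'\cap\psi^\perp$, moves it to the output, and applies $\bra\psi$ to the other copies. The $R_i$ are partial isometries with orthogonal initial spaces, so their sum has norm at most $\sqrt t$.

Thus $\|L_0\|\le\sqrt t+2$. Lemma~\ref{lem:amp} bounds $\eps(k)$ by $9\eps+\pi/\sqrt d+\frac\pi2(\sqrt t+2)\sqrt{k/d}$, which gives the claim.
\end{proof}

\subsection{Explicit circuits}

Perhaps Bob could do better by opening the black box. Call a sequence of codes on $\ell+1$ qubits an \emph{efficient zero-bit code} if it has the following two properties. The encoder has size polynomial in $n$. For every polynomial bound on description length, there is a polynomial-size decoder which, given the description of any circuit for the reflection about a two-dimensional subspace $K$, restores $K$ with entanglement fidelity $1-o(1)$, uniformly. These requirements are weaker than the corresponding ones for $\alpha>0$.

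A lower bound on circuit size calls for a computational assumption. We say that \emph{quantum-secure lossy functions exist} if, for every $\delta>0$, there are two families of distributions on polynomial-size classical circuits $g$ with $\ell$ input bits such that:
\begin{itemize}
\item under the first, $g$ is injective with probability $1-o(1)$;
\item under the second, $g$ takes at most $2^{\delta\ell}$ values with probability $1-o(1)$;
\item every polynomial-size quantum circuit given $g$ distinguishes the two with advantage $o(1)$.
\end{itemize}
Lossy functions were introduced by Peikert and Waters~\cite{PW}, who constructed them from the hardness of learning with errors. They have previously been used to hide entanglement~\cite{GH,BFG}.

\begin{thrm}\label{thm:crypto}
If quantum-secure lossy functions exist, then the rate of every efficient zero-bit code for $\cN$ is at most the quantum capacity of $\cN$. With entanglement assistance, it is at most $C_E(\cN)/2$.
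\end{thrm}

\begin{proof}
Let the rate be $R>0$ and fix $\delta>0$. Given $g$, perform the following test. Draw $x_0,x_1\in\{0,1\}^\ell$ independently and uniformly, and put $y_b=g(x_b)$. From $(g,y_0,y_1)$, build a circuit that flips the phase of $\ket{b,x}$ exactly when $g(x)=y_b$. Prepare the state
\[
\tfrac1{\sqrt2}\big(\ket0\ket{0,x_0}+\ket1\ket{1,x_1}\big)
\]
of a reference qubit and $S$. Run the encoder, the channel and the decoder, giving the decoder the circuit just built, and check whether the state is restored.

The test has polynomial size, since the fixed channel $\cN$ can be simulated to sufficient accuracy. For injective $g$ the circuit describes a two-dimensional subspace, so the test passes with probability $1-o(1)$. It must then do so for lossy $g$ too.

In the lossy case, condition on $(g,y_0,y_1)$. The strings $x_b$ are now independent and uniform on the fibres $X_b=g^{-1}(y_b)$. The whole transmission is a fixed channel on $S$, with some dilation $W$. Let $v_{b,x}=\bra{b,x}W\ket{b,x}$, a vector of norm at most one in the environment, and let $v_b$ be its mean over $X_b$. The conditional probability of passing is
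\[
\tfrac14\,\E\|v_{0,x_0}+v_{1,x_1}\|^2\le\tfrac12\big(1+\operatorname{Re}\braket{v_0|v_1}\big)\le\tfrac12\big(1+\|v_0\|\big).
\]
So $\|v_0\|$ has mean $1-o(1)$. But $\|v_0\|^2$ is exactly the entanglement fidelity of the transmission on $\operatorname{span}\{\ket{0,x}:x\in X_0\}$. If $g$ takes at most $2^{\delta\ell}$ values, then $|X_0|\ge2^{(1-2\delta)\ell}$ except with probability $2^{-\delta\ell}$.

Some choice of $(g,y_0,y_1)$ therefore transmits entanglement at rate $(1-2\delta)R$ with fidelity tending to one. Any shared randomness can be fixed without lowering this fidelity. Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

\section{Decoding without shared randomness}\label{sec:worst}

The decoder of Theorem~\ref{thm:duality}(a) may fail on exceptional subspaces, which is why we twirled. We now show that an $\alpha$-dit can be decoded as it stands, at a logarithmic extra cost. By (\ref{eq:forget}), an $\alpha$-dit with error $\delta$ meets the hypothesis below with $\eta^2=8\sqrt\delta$. One can always take $d_E\le d\,d_B$.

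\begin{thrm}\label{thm:worst}
Suppose $\|\cM^c-\mathcal R\|_\diamond^{(k)}\le\eta^2$ for a constant channel $\mathcal R$, where $k\le d$ and $0<\eta\le1/2$. Let $J=\lceil\log_2(d_E/\eta^2)\rceil$. There is a circuit with $O(J\sqrt{d/k}+J^2)$ membership queries that restores every subspace of dimension at most $k$ with entanglement fidelity at least $1-25\eta$.
\end{thrm}

The difficulty is that the state of the environment need not have a flat spectrum. Bob will search its spectral bands one at a time, starting with the largest eigenvalues.

\begin{proof}
Let $\Omega\in B'\otimes E$ purify the output of $\mathcal R$, with $\dim B'=d_E$. Enlarge $B$ so that $d_B\ge d\,d_E$. For each state $\rho$ of rank at most $k$, the hypothesis and Uhlmann's theorem give an isometry $W:S\otimes B'\to B$ with
\begin{equation}\label{eq:uhl}
\big\|(W(\one\otimes\Omega)-V)\rho^{1/2}\big\|_2^2\le\eta^2 .
\end{equation}

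\emph{One operator for all inputs.} Given an arbitrary $\rho$, split an eigenbasis into $m=\lceil d/k\rceil$ groups of size at most $k$, with projectors $\Pi_i$. Let $W_i$ be the isometry for the $i$th normalised block of $\rho$, chosen arbitrarily if the block vanishes. Then $\sum_iW_i\Pi_i$ has norm at most $\sqrt m$ and satisfies (\ref{eq:uhl}) in place of $W$. The left side of (\ref{eq:uhl}) is convex in $W$ and linear in $\rho$. By the minimax theorem, a single operator $\Lambda$ with $\|\Lambda\|\le\sqrt m$ satisfies it for every $\rho$.

\emph{The decoder.} For $j\ge1$, let $\Delta_j$ be the spectral projector of the $B'$ marginal of $\Omega$ for the interval $(2^{-j},2^{1-j}]$. The bands with $j>J$ have total weight at most $\eta^2$. Put
\[
A_j=(P\otimes\Delta_j)\Lambda^\dagger,\qquad H_j=A_j+A_j^\dagger\quad\text{on }B\oplus(S\otimes B').
\]
In round $j=1,\dots,J$, Bob makes up to two attempts. In each he applies $e^{-i\pi H_j/2}$ and measures which summand he occupies. If it is $S\otimes B'$, he outputs $S$ and stops. The Kraus operator for failing twice is $C_j=\cos^2(\pi|A_j|/2)$, and it satisfies
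\begin{equation}\label{eq:C}
0\le C_j\le\one,\qquad \one-C_j\le\tfrac{\pi^2}4A_j^\dagger A_j .
\end{equation}
Two queries provide a block encoding of $H_j/\sqrt m$. Hamiltonian simulation then performs an attempt to accuracy $\delta$ with $O(\sqrt m+\log(1/\delta))$ queries~\cite{LC,GSLW}. A total simulation error of $\eta$ is therefore possible within the stated number of queries. From now on we treat the attempts as exact.

\emph{Analysis.} Fix $K$ of dimension $s\le k$, and let $W$ be the isometry in (\ref{eq:uhl}) for $\rho=P/s$. Define
\[
b_j=\Phi_K\otimes\Delta_j\Omega,\qquad a_j=Wb_j,\qquad Z_j=(\Lambda-W)(P\otimes\Delta_j),\qquad\delta_j=\|Z_jb_j\| .
\]
The true input $V\Phi_K$ is within $\eta$ of $\sum_ja_j$. Different bands have orthogonal supports on $E$, so $\sum_j\delta_j^2=\|(\Lambda-W)(\Phi_K\otimes\Omega)\|^2\le4\eta^2$. We also have
\begin{equation}\label{eq:action}
A_ia_j=Z_i^\dagger a_j\ \ (i\ne j),\qquad A_ja_j=b_j+Z_j^\dagger a_j,\qquad A_j^\dagger b_j=a_j+Z_jb_j .
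\end{equation}
The $B$ marginal of $\sum_{j\ge i}a_j$ has norm at most $2^{1-i}/s$. The $SB'$ marginal of $b_i$ is at least $(2^{-i}/s)P\otimes\Delta_i$. Hence
\begin{equation}\label{eq:order}
\sum_{j\ge i}\|Z_i^\dagger a_j\|^2\le\frac{2^{1-i}}s\|Z_i\|_2^2\le2\delta_i^2 .
\end{equation}
This is where the order of the rounds matters.

We bound the disturbance caused by early rounds as in the noncommutative union bound~\cite{Sen}. For $0\le C\le\one$ and any vectors $v,w$, we have $\|(\one-C)v+Cw\|^2\le\bra v(\one-C)\ket v+\|w\|^2$. Apply this inductively with $v=a_j$ and $w=a_j-C_{i-1}\cdots C_1a_j$. Together with (\ref{eq:C})--(\ref{eq:order}), it gives
\[
\sum_{j\le J}\|a_j-C_{j-1}\cdots C_1a_j\|^2\le\frac{\pi^2}4\sum_{i<j}\|Z_i^\dagger a_j\|^2\le2\pi^2\eta^2 .
\]
For round $j$ itself, compare $e^{-itH_j}a_j$ with $a_j\cos t-ib_j\sin t$. Integrating the error in the Schr\"odinger equation from $0$ to $\pi/2$ gives
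\[
\|e^{-i\pi H_j/2}a_j+ib_j\|\le\|Z_j^\dagger a_j\|+\|Z_jb_j\|\le(1+\sqrt2)\delta_j .
\]

Finally, purify the decoder. Consider the component of its output in which, for some $j\le J$, the system $E$ lies in band $j$ and Bob stops at the first attempt of round $j$. Errors from different bands are orthogonal. Including the input error and the omitted bands, this component is within
\[
\big(\sqrt2\,\pi+2(1+\sqrt2)+1+1\big)\eta<12\eta
\]
of the unit vector $-i\sum_jb_j\otimes\ket j$, where $\ket j$ records the round. That vector has $\Phi_K$ as a tensor factor. The entanglement fidelity is thus at least $1-24\eta$, and the simulation error costs a further $\eta$.
\end{proof}

\section{Costs and capacities of example channels}\label{sec:examples}

\subsection{Noiseless channel}

For a noiseless qubit, $\cQ_\beta=2/(1+\beta)$. Theorem~\ref{thm:cap} gives
\begin{equation}
\cQ_{\alpha,\gamma}=\min\left(\frac2{1+\alpha},\frac1{1-\gamma}\right),\qquad0\le\gamma\le\tfrac12 .
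\end{equation}
There is also a sharp statement at finite size. Consider any code that stores $n$ qubits in $m$ qubits, where $n/2\le m\le n$. The Choi state $\omega$ of the code obeys $\omega^{RB}\le d_B\,\omega^R\otimes\one^B$, which implies $f\le(d_B/d)^2$. This bound survives averaging over shared randomness. By Theorem~\ref{thm:nothing}, a decoder with $T$ unitary queries has an average output within $2T/2^{n-m}$ of a state that does not depend on the message.

Conversely, let $S=B\otimes E$ and let the code discard $E$. Take $\Omega$ maximally entangled, and let $L$ be $d_E$ times the map that appends a maximally entangled state of the missing qubits and $B'$. The teleportation identity shows that this is a $(d_E,0)$-linear decoder. By Lemma~\ref{lem:amp}, $\lceil\frac\pi42^{n-m}\rceil$ membership queries achieve average error at most $\frac\pi2\sqrt{s\,2^{n-2m}}$.

So, as long as $s\ll2^{2m-n}$, the best code costs $\Theta(2^{n-m})$ queries: each qubit saved doubles the work. For the code that discards $E$, the lower bound reads $T=\Omega(d_E)$ for any constant advantage whenever $d_E\le d_B$. This is the extension of~\cite{CM} mentioned in the introduction.

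\subsection{Erasure channel}

Suppose each qubit arrives with probability $p>1/2$ and is otherwise erased. Substituting the capacity found in~\cite{HP} gives
\begin{equation}
\cQ_{0,\gamma}=\min\left(\frac{p}{1-\gamma},\frac{2p-1}{1-2\gamma}\right),\qquad0\le\gamma<\tfrac12 .
\end{equation}
The zero-bit rate rises from $2p-1$ to $2p$ as the budget grows. The transition between the coherence-constrained and correlation-constrained phases of~\cite{HP} now occurs at a critical query exponent, $\gamma=1-p$.

\section{Summary of results}\label{sec:summary}

\begin{itemize}
\item For any channel and large $k$, three abilities are equivalent, up to factors depending only on the error. They are decoding random $k$-dimensional subspaces, decoding random two-dimensional subspaces with $\sqrt{d/k}$ queries, and decoding them with $d/k$ copies of their basis vectors.
\item With shared randomness, a budget of $d^{\gamma+o(1)}$ queries replaces $\alpha$ by $\max(\alpha,1-2\gamma)$ in both the unassisted and the entanglement-assisted capacity. Every rate above the corresponding quantum capacity needs exponentially many queries.
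\item If quantum-secure lossy functions exist, polynomial-size codes obey the same rate limit when the subspace is specified by a circuit recognising it.
\item Without shared randomness, every $\alpha$-dit with small error can be decoded in entanglement fidelity with $d^{(1-\alpha)/2}$ queries, up to factors logarithmic in the channel's dimensions and inverse error.
\end{itemize}

\section{Discussion}\label{sec:discussion}

\subsection{The cost of universality}

Our lower bounds apply to decoders that must handle every subspace, or at least a typical one. They do not make every use of $\alpha$-bits expensive. The superdense coding protocol behind zero-bit teleportation~\cite{HP}, for instance, calls the decoder only on a fixed family of coordinate subspaces. A code designed for that family alone is not constrained by our results. It would be interesting to know which families of subspaces are rich enough to force the full cost.

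\subsection{Other open questions}

\begin{itemize}
\item \textbf{Circuits that prepare the subspace.} Theorem~\ref{thm:duality} allows black boxes that prepare the states of $K$, but the circuits in Theorem~\ref{thm:crypto} only recognise them. Does the bound on efficient codes follow from a standard assumption when Bob is given a preparation circuit?
\item \textbf{The worst case.} Can the logarithmic factors in Theorem~\ref{thm:worst} be removed, and can its entanglement fidelity be replaced by the diamond norm?
\item \textbf{Copies of larger subspaces.} Theorem~\ref{thm:copies} concerns two-dimensional subspaces. What is the trade-off between rate and copies when Bob is given the maximally mixed state of a subspace of dimension $d^\alpha$?
\end{itemize}

\end{document}
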